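# Model Selection in Linear Bandits: The Cost of an Unknown Support and the Shape of the Action Set

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how cheaply a stochastic linear bandit learner can match an oracle that knows the support of the reward vector. On the Euclidean ball in $\mathbb R^d$, Ghosh, Sankararaman and Ramchandran obtain regret $\tilde O(d^*\sqrt T+d^2/\gamma^{5.18})$, where $d^*$ is the unknown sparsity and $\gamma$ is the smallest nonzero coefficient in magnitude. For every $\ell_p$ ball with $1<p<\infty$, we determine the smallest possible exponent of $1/\gamma$ in the additive term, and the smallest exponent of $d$ that can accompany it. The answer changes form at $p=3/2$, $2$ and $3$, and the exponent of $1/\gamma$ jumps from one to two at $p=2$. For reward vectors of constant norm, a polynomial additive term that is free of $\gamma$ exists exactly when $p<2$. We also find the worst-case cost over all compact action sets of a given conditioning.

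## I. Introduction

In a stochastic linear bandit, a learner repeatedly chooses an action $x\in\mathcal A\subset\mathbb R^d$ and observes a noisy value of $\langle x,\theta\rangle$. If $\theta$ has only $d^*$ nonzero coordinates, an oracle that knows them has regret $\tilde O(d^*\sqrt T)$. Model selection asks for this rate without that knowledge.

Ghosh, Sankararaman and Ramchandran [1, Section VI] achieve it up to a term that does not grow with $T$. Their algorithm, ALB-Dim, alternates random exploration with optimistic play on an estimated support. On the Euclidean ball it pays an extra $\tilde O(d^2/\gamma^{5.18})$, without knowing $d^*$ or $\gamma$.

Their discussion raises three questions. They note that tuning brings the exponent close to 4, but give no lower bound. They note that the method applies to any compact action set. They also ask whether the oracle rate can hold uniformly over $\theta$, with no dependence on $\gamma$. We show that the shape of $\mathcal A$ decides both the exponent and the answer to the last question.

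### A. Our Contributions

*1) The optimal cost on every $\ell_p$ ball.* We prove matching lower and upper bounds (Theorems 1 and 2), summarized in Table I.

| Range of $p$ | Optimal additive term |
|---|---|
| $1<p\le 3/2$ | $d^{2p-1}/\gamma$ |
| $3/2\le p<2$ | $d^{1/(2-p)}/\gamma$ |
| $2\le p\le 3$ | $d^{2/(p-1)}/\gamma^{p/(p-1)}$ |
| $3\le p<\infty$ | $d/\gamma^{p/(p-1)}$ |

*Table I. The exponent of $1/\gamma$ is minimized first, then that of $d$. Logarithms are omitted.*

*2) A threshold for uniform guarantees.* For $p<2$, the additive term can be $d^{p/(2-p)}$ divided by the optimal mean reward, whatever $\gamma$ is. This power of $d$ is optimal. For $2\le p<\infty$, no power of $d$ suffices (Theorem 3).

*3) Arbitrary compact action sets.* Let $\lambda$ be the best minimum eigenvalue of a design on $\mathcal A$. The additive term
$$\frac1{\lambda\gamma^2}\min\Big\{d,\frac1{\lambda\gamma}\Big\}$$
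is always achievable (Theorem 4). We construct convex bodies on which it is necessary (Theorem 5).

### B. Motivating example

Suppose that effort $x_j$ on channel $j$ uses $|x_j|^p$ of a unit budget. One channel is clearly useful, and one of the others may have a small effect $\gamma$. Ignoring it loses about $\gamma^q$ per round, where $q=p/(p-1)$.

For $p\le2$, finding it costs about $d/\gamma^2$. The learner can afford this only when $\sqrt T\approx d/\gamma^2$, since the channel might not exist. By then the loss is about $d\gamma^{q-2}\sqrt T$. If $p<2$, this falls below the oracle rate for small enough $\gamma$. If $p=2$, it is $d\sqrt T$ however small $\gamma$ is. If $p>2$, small effects still matter, but the search is cheaper because small efforts are almost free. The proofs make this informal calculation precise.

## II. Related work

The closest work is [1]. We know of no earlier lower bound on its additive term. On general action sets, sparse linear bandits have regret $\tilde O(\sqrt{d^*dT})$ when $d^*$ is known [3], and $\tilde O(d^*\sqrt{dT})$ when it is not [4]. On the cube, $p=\infty$, the rate $\tilde O(d^*\sqrt T)$ needs no additive term [5].

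Hao, Lattimore and Wang [6] and Jang, Zhang and Jun [7] obtain additive terms of order $\gamma^{-2}$ when a lower bound on $\gamma$ is *given* to the learner. Theorem 5 shows that this information changes the problem: without it, a dimension-free term must be of order $\gamma^{-3}$. Regret balancing [11] gives additive terms under a gap condition on misspecified base algorithms. Bubeck, Cohen and Li [12] found a transition at $p=2$ in a different quantity, the minimax regret of adversarial linear bandits.

Our lower bounds use the idea that low regret on an easy instance limits exploration, as in [8], [9], [10], together with Assouad's averaging argument. Our first algorithm follows the outline of ALB-Dim. It borrows random signs on undecided coordinates from [5], and subsampling at geometric rates from [13]. Our second algorithm uses the coordinate estimator of [7] with a median of means, Levin's multiscale sampling [14], and a decreasing sequence of complexity guesses as in [15], [9].

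## III. Problem formulation

*Setup.* The learner knows a compact set $\mathcal A\subset[-1,1]^d$, with $d\ge2$. The unknown vector $\theta\neq0$ belongs to
$$\Theta=\{v:|\langle x,v\rangle|\le1\text{ for all }x\in\mathcal A\}.$$
Playing $x_t$ yields $y_t=\langle x_t,\theta\rangle+\eta_t$. The noise is i.i.d., centered and 1-sub-Gaussian. In all lower bounds it is standard Gaussian. The regret is
$$R_\theta(T)=\mathbb E_\theta\sum_{t=1}^T\Big(\max_{x\in\mathcal A}\langle x,\theta\rangle-\langle x_t,\theta\rangle\Big).$$
Let $S$ be the support of $\theta$, $d^*=|S|$ and $\gamma=\min_{j\in S}|\theta_j|$. None of these is known. The learner may know $T$. Restarting at doubling horizons removes this knowledge from our upper bounds at the cost of a logarithm.

In Section IV, $\mathcal A$ is the unit $\ell_p$ ball with $1<p<\infty$. We write
$$q=\frac p{p-1},\qquad \bar p=\max\{p,2\},\qquad r=\|\theta\|_q\le1,$$
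so that $r$ is the optimal mean reward. There, $X\lesssim Y$ means $X\le C\ln^C(2dT)\,Y$, with $C$ depending only on the exponents under discussion. In Section V the logarithm is $\ln(2dT/\lambda)$ and $C$ is absolute.

**Definition 1.** A pair $(a,b)\in[0,\infty)^2$ is *attainable* for $p$ if, for all $d$ and $T$, some learner satisfies
$$R_\theta(T)\lesssim d^*\sqrt T+d^a\gamma^{-b}\qquad\text{for every nonzero }\theta\in\Theta.\tag{1}$$

Taking failure probability $1/T$ in [1, Corollary 1] gives the pair $(2,5.18)$ for $p=2$.

**Fact 1** (OFUL; [2], [16, Chapters 19 and 20]). Consider a $k$-dimensional linear bandit whose actions and parameter have Euclidean norm at most a known $D\ge1$. Suppose that mean rewards lie in $[-1,1]$ and that the noise is conditionally sub-Gaussian with variance proxy 2. Then OFUL with regularizer $D^{-2}$ has expected regret $O(k\sqrt n\ln(2Dn))$ over $n$ rounds.

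## IV. Model selection on $\ell_p$ balls

The exponents of Table I are
$$(a_p,b_p)=\begin{cases}\big(\max\{2p-1,\frac1{2-p}\},\ 1\big),&p<2,\\[2pt] \big(\max\{\frac2{p-1},1\},\ q\big),&p\ge2.\end{cases}$$

### A. Warm Up: Hiding small coordinates

A learner that rarely uses a coordinate cannot learn its sign. The first lemma says this for any action set.

**Lemma 1.** If $\theta_j=0$ and $\gamma>0$, then
$$\frac12\sum_{\sigma=\pm1}\mathbb E_{\theta+\sigma\gamma e_j}\#\{t\le T:\sigma x_{tj}\le0\}\ \ge\ \frac T2\Big(1-\gamma\sqrt{\mathbb E_\theta\textstyle\sum_t x_{tj}^2}\Big).$$

Now choose $k$ disjoint blocks of $m$ coordinates in $\{2,\dots,d\}$. Fix $0<h\le1/2$ with $k\gamma^q\le h^q$, and draw $\theta$ as follows. Its first coordinate is $h$. Independently, each block is empty with probability $1/2$, and otherwise holds a single entry $\pm\gamma$ with uniform position and sign. All other entries are zero.

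Every such vector has $d^*\le k+1$, has $h\le r\le2h$, and has no nonzero entry smaller than $\gamma$ in magnitude. Let $\bar R$ be the regret averaged over this prior, and let
$$W=\mathbb E\sum_{t\le T}\ \sum_{j\text{ in an empty block}}|x_{tj}|^p .$$

**Lemma 2.** For every learner:

(a) $\bar R\ge hW/p$. If $k=1$, then also $2W\le\min\{T,\ pR_{he_1}(T)/h\}$.

(b) If $\gamma^2T\big(\frac{2W}{kmT}\big)^{2/\bar p}\le\frac14$, then $\bar R\ge\dfrac{k\gamma^qT}{8q(2h)^{q-1}}$.

### B. The Lower Bound

**Theorem 1.** If $(a,b)$ is attainable for $p$, then $b\ge b_p$. If moreover $b=b_p$, then $a\ge a_p$.

**Remark 1 (The jump at $p=2$).** The exponent $b_p$ is discontinuous, although the balls vary continuously. The two facts are compatible because $a_p\to\infty$ as $p\uparrow2$.

**Remark 2 (The hard instances).** For $p\le3$, vectors with at most two nonzero entries suffice. The bound then holds whatever function of $d^*$ multiplies $\sqrt T$. For $p>3$, we use almost dense vectors.

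### C. Algorithm: Exploration with a certified budget

The algorithm departs from ALB-Dim in three ways. It measures exploration in regret rather than in rounds. For $p>2$, it explores by perturbing the current action. Finally, it detects a large group of small coordinates from a subsample, and raises its budget before locating them all.

Let $L=\lceil8\ln(2dT)\rceil$. The state consists of a set $\mathcal D$ of discovered coordinates, a length $n$ and an effort $w\le n$.

*Probing a set $V$ disjoint from $\mathcal D$.* A probe lasts $n$ rounds. It uses a fresh copy of OFUL on the $\ell_p$ ball of $\mathbb R^{\mathcal D}$, which plays $0$ if $\mathcal D$ is empty. If $V$ is empty, the probe just follows OFUL. Otherwise it proceeds as follows.

- If $p\le2$, play each $e_j$, $j\in V$, for $\lfloor w/|V|\rfloor$ rounds. Let $\hat\theta_j$ be the average reward, or $0$ if there are no samples. Follow OFUL in the other rounds.
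- If $p>2$, let $\alpha=(w/(n|V|))^{1/p}$. When OFUL proposes $z_t$, play $x_t=(1-w/n)z_t+\alpha\xi_t$ and return $y_t$ to it. Here $\xi_t$ has independent uniform signs on $V$ and is zero elsewhere, so $\|x_t\|_p\le1$. Set $\hat\theta_j=(n\alpha)^{-1}\sum_t\xi_{tj}y_t$.

Define
$$\epsilon(m)=n^{-1/2}(mn/w)^{1/\bar p}.$$
After the probe, add to $\mathcal D$ each $j\in V$ with $|\hat\theta_j|\ge4\sqrt L\,\epsilon(|V|)$, and store $\ell_j=|\hat\theta_j|/2$.

**Algorithm 1.** *Input: an allowance $A\ge d$.*

1. For $i=0,\dots,\lfloor\log_2d\rfloor$, form $V_i$ by keeping each coordinate independently with probability $2^{-i}$. Set $\mathcal D=\emptyset$ and $n=w=1$.
2. Run one *phase*: probe $V_i\setminus\mathcal D$ for each $i$ in turn.
3. For $\tau>0$, let $\hat N(\tau)$ be the largest $2^i$ such that at least $L$ members of $V_i\cap\mathcal D$ have $\ell_j\ge\tau$. If there is no such $i$, let it be 1 if some $\ell_j\ge\tau$, and 0 otherwise. Set
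$$\hat s=\max\{1,\sup_\tau\hat N(\tau)\},\qquad \hat r=\sup_\tau\tau\hat N(\tau)^{1/q}.$$
4. If $w<n$ and $\hat r^2w<\hat r\hat s\sqrt n+A$, double $w$. Otherwise double $n$. Return to Step 2.

### D. Analysis of Algorithm 1

Write $N(\tau)=\#\{j:|\theta_j|\ge\tau\}$.

**Lemma 3 (What a phase learns).** With probability at least $1-(2dT)^{-6}$, we have $\mathcal D\subseteq S$, $\hat s\le d^*$ and $\hat r\le r$ throughout, and the following hold after every phase, for every $\tau>0$ with $k=N(\tau)\ge1$.

(i) If some $j\notin\mathcal D$ has $|\theta_j|\ge\tau$, then $\tau\lesssim\epsilon(d)$.

(ii) Either $\tau\lesssim\epsilon(d/k)$ or $\hat N(\tau/3)\ge k/(16L)$.

*Regret Guarantee.*

**Theorem 2.** With $A=d^{a_p}$, Algorithm 1 satisfies
$$R_\theta(T)\lesssim d^*\sqrt T+d^{a_p}\gamma^{-b_p}.$$

**Theorem 3.** (a) If $p<2$, Algorithm 1 with $A=d^{p/(2-p)}$ satisfies
$$R_\theta(T)\lesssim d^*\sqrt T+d^{p/(2-p)}/\|\theta\|_q .$$
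(b) Suppose that, for all $d$ and $T$, some learner has $R_\theta(T)\lesssim d^*\sqrt T+d^a$ whenever $1/2\le\|\theta\|_q\le1$. Then $p<2$ and $a\ge p/(2-p)$.

For the setting of [1], the same arguments give every attainable pair.

**Corollary 1.** On the Euclidean ball, $(a,b)$ is attainable if and only if $b\ge2$ and $(a-1)b\ge2$.

**Remark 3 (The question of uniformity).** The open question of [1] has a negative answer on the Euclidean ball, even if any polynomial in $d$ is allowed as an additive term. For vectors of constant norm, it has a positive answer on every $\ell_p$ ball with $1<p<2$. Step 1 in the proof of Theorem 1 shows that some dependence on the norm is unavoidable.

## V. Model selection on arbitrary compact action sets

### A. Setup

Let $\mathcal A$ span $\mathbb R^d$. Choose a distribution $\mu$ on $\mathcal A$ that maximizes the smallest eigenvalue $\lambda$ of $\Sigma=\mathbb E_\mu xx^\top$. Then $\lambda\le1$, and $\|v\|_2^2\le1/\lambda$ for every $v\in\Theta$. Put $L=\lceil C_0\ln(2dT/\lambda)\rceil$. Here $C_0$, and $C_1$ below, are large absolute constants.

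### B. Algorithm: Screen, test and prune

**Algorithm 2.** For $n=1,2,4,\dots$:

1. *Screen.* Play $8L$ groups of $8n$ independent draws from $\mu$. Let $\hat\theta$ be the coordinatewise median of the group averages of $\Sigma^{-1}x_ty_t$. Set
$$\varepsilon=(\lambda n)^{-1/2},\qquad\mathcal D=\{j:|\hat\theta_j|>\varepsilon\},\qquad\hat s=\max\{1,|\mathcal D|\}.$$
If $n<\hat s\sqrt T$, go to the next $n$.
2. *Test.* For $i=0,\dots,I=\lceil\log_2\sqrt T\rceil$, put $\delta_i^2=2^i/\sqrt T$. Draw $2^i\hat sL$ actions from $\mu$ and play each $\lceil2L/\delta_i^2\rceil$ times. The test passes if a single $v\in\Theta$ supported on $\mathcal D$ predicts every empirical mean to within the $\delta_i$ of its level.
3. *Prune.* Start with $\mathcal A_1=\mathcal A$. Put $k_i=2^i\hat s$ and $\tau_i=2^id/\sqrt T$. For each integer $i\ge0$ with $\tau_i<1$, in decreasing order:
   - Set $G=\lambda I_d$. For $n_i=\lceil C_1L^2k_id/\tau_i^2\rceil$ rounds, play an $x\in\mathcal A_1$ maximizing $x^\top G^{-1}x$, and add $xx^\top$ to $G$.
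   - Fit these data by least squares over the vectors of $\Theta$ with at most $k_i$ nonzero entries.
   - Keep in $\mathcal A_1$ the actions whose fitted value is within $2\tau_i$ of the best in $\mathcal A_1$.
4. *Commit.* Let $\mathcal A_2$ consist of the actions within $2\hat s\varepsilon$ of maximizing $\langle x,\hat\theta_{\mathcal D}\rangle$ over $\mathcal A$. If the test passed and $\mathcal A_1\cap\mathcal A_2\ne\emptyset$, run OFUL on $\mathcal A_1\cap\mathcal A_2$ with features $x_{\mathcal D}$ until time $T$.

### C. Regret Guarantee and a matching example

**Theorem 4.** On every such action set, Algorithm 2 satisfies
$$R_\theta(T)\lesssim d^*\sqrt T+\frac1{\lambda\gamma^2}\min\Big\{d,\frac1{\lambda\gamma}\Big\}.$$

**Theorem 5.** For $1\le\kappa\le d-1$, let
$$\mathcal A=\Big\{x\in[-1,1]^d:\ x_1^2+\frac1\kappa\sum_{j\ge2}x_j^2\le1\Big\}.$$
Then $\frac\kappa{2(d-1)}\le\lambda\le\frac\kappa{d-1}$. Let $B\ge1$ and $0<\gamma\le1/2$, and suppose that $T=\lfloor(32B\lambda\gamma^2)^{-2}\rfloor\ge1$. Every learner with $R_{e_1/2}(T)\le B\sqrt T$ has, for some $\theta=e_1/2\pm\gamma e_j$ with $j\geq2$,
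$$R_\theta(T)\ge\frac{2^{-15}}{B^2}\cdot\frac1{\lambda\gamma^2}\min\Big\{d,\frac1{\lambda\gamma}\Big\}.$$

**Remark 4 (Tightness).** At this horizon $B\sqrt T\le1/(32\lambda\gamma^2)$. The oracle term therefore cannot absorb the regret once the minimum is much larger than $B^2$. In particular, take $\kappa=d-1$ and $\gamma=1/d$. This shows that, over sets with $\lambda\ge1/2$, the best dimension-free exponent of $1/\gamma$ is exactly 3.

**Remark 5 (The Euclidean ball is extremal).** Every set with $\lambda\ge1/d$ admits the additive term $d^2/\gamma^2$. The Euclidean ball has $\lambda=1/d$ and, by Theorem 1, is as hard as any of them.

## VI. Conclusion

The additive term of ALB-Dim can be lowered to $d^2/\gamma^2$, and the exponent of $1/\gamma$ cannot be lowered further on the Euclidean ball. As the ball changes shape, the optimal exponent takes every value in $[1,2]$.

We have not optimized logarithms, and Algorithm 2 is not computationally efficient. We kept the benchmark $d^*\sqrt T$ of [1], although for small $p$ an oracle may depend more mildly on $d^*$. For $p\ne2$, we have not described the attainable pairs with $b>b_p$.

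## Appendix

### A. Proof of Lemma 1

Under $\theta$, the counts for the two signs add up to at least $T$. By the chain rule, the divergence from the law of the history under $\theta$ to its law under $\theta+\sigma\gamma e_j$ is $\frac{\gamma^2}2\mathbb E_\theta\sum_tx_{tj}^2$. Pinsker's inequality bounds their total variation distance by $\frac\gamma2(\mathbb E_\theta\sum_tx_{tj}^2)^{1/2}$. Each count lies in $[0,T]$, so its mean changes by at most $T$ times this distance. ∎

### B. Proof of Lemma 2

For $\|x\|_p\le1$,
$$r-\langle x,\theta\rangle\ \ge\ r\sum_j\Big(\frac{|\theta_j/r|^q}q+\frac{|x_j|^p}p-\frac{x_j\theta_j}r\Big).$$
Every summand is nonnegative by Young's inequality. A coordinate with $\theta_j=0$ contributes at least $h|x_j|^p/p$, which gives $\bar R\ge hW/p$. When $k=1$, the block is empty only for $\theta=he_1$, which has probability $1/2$. This and $\|x_t\|_p\le1$ give the rest of (a).

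For (b), choose a block and a coordinate $j$ in it uniformly. Leave that block empty and draw the others from the prior. For a uniform round $t$,
$$\mathbb E|x_{tj}|^p=\frac{2W}{kmT}.$$
Also $\mathbb Ex_{tj}^2\le(\mathbb E|x_{tj}|^p)^{2/\bar p}$. This follows from $|x_{tj}|\le1$ if $p\le2$, and from Jensen's inequality otherwise.

Now plant $\pm\gamma$ at $j$. By Lemma 1, concavity of the square root and the hypothesis, the mean number of rounds with $\theta_jx_{tj}\le0$ is at least $T/4$. In each such round, coordinate $j$ contributes at least $\gamma^q/(q(2h)^{q-1})$. There are $k$ blocks, each occupied with probability $1/2$. ∎

### C. Proof of Theorems 1 and 3(b)

Assume (1) and let $d\to\infty$. Below, $T$ and $1/\gamma$ are polynomial in $d$, so logarithmic factors are $d^{o(1)}$. For the prior of Lemma 2,
$$\bar R\le d^{o(1)}\big(k\sqrt T+d^a\gamma^{-b}\big).\tag{2}$$

*Step 1: vectors of small norm, for $p<2$.* Fix $u>0$. Take $k=1$, $m=d-1$, $h=\gamma=d^{-u}$ and $T=\lfloor m/(4\gamma^2)\rfloor$. Since $2W\le T$, Lemma 2(b) applies and gives $\bar R\ge d^{1+u-o(1)}$. As $\sqrt T\le d^{1/2+u}$, (2) forces $a+bu\ge1+u$. This holds for all $u>0$, so $a\ge1$ and $b\ge1$.

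*Step 2: one small coordinate beside a large one.* Put $v(u)=2(\bar pu+1)/(\bar p-1)$. We claim that
$$a+bu\ge v(u)-qu\qquad\text{whenever }u>0\text{ and }v(u)>2\max\{a,qu\}.\tag{3}$$
Choose $v$ with $2\max\{a,qu\}<v<v(u)$. Take $k=1$, $m=d-1$, $h=1/2$, $\gamma=d^{-u}$ and $T=\lceil d^v\rceil$.

Applying (1) at $e_1/2$ and then Lemma 2(a) gives $W\le d^{v/2+o(1)}$. The left side of the condition in Lemma 2(b) is therefore at most
$$d^{-2u+v(1-1/\bar p)-2/\bar p+o(1)},$$
which tends to zero because $v<v(u)$. Hence $\bar R\ge d^{v-qu-o(1)}$. Since $v-qu>v/2$, (2) gives $a+bu\ge v-qu$. Letting $v\uparrow v(u)$ proves (3).

If $p\ge2$, then $v(u)=2qu+2/(p-1)$. So $a+bu\ge qu+2/(p-1)$ for all large $u$. Thus $b\ge q$, and $b=q$ implies $a\ge2/(p-1)$.

If $p<2$, then $v(u)=4u+2$, and (3) reads
$$a+bu\ge2+(4-q)u\qquad\text{for }\max\Big\{0,\frac{a-1}2\Big\}<u<\frac1{q-2}.\tag{4}$$
Let $b=1$. If $a\ge q/(q-2)$, then $a>a_p$ already. Otherwise the interval is nonempty. Its right endpoint gives $a\ge(q-1)/(q-2)=1/(2-p)$. By Step 1 its left endpoint is $(a-1)/2$, which gives $(a-1)(q-1)\ge2$, that is, $a\ge2p-1$.

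*Step 3: many small coordinates, for $p\ge2$ and $b=q$.* Fix $\nu\in(0,1)$ and take
$$k=\lfloor d^{1-\nu}\rfloor,\quad m=\lfloor(d-1)/k\rfloor,\quad h=\tfrac12,\quad\gamma=\tfrac1d,\quad T=\lceil m^{2/p}\gamma^{-2q}\rceil .$$
Write $c$ for positive constants depending on $p$. If the condition of Lemma 2(b) holds, then $\bar R\ge ck\gamma^qT$. If it fails, then
$$2W>kmT(4\gamma^2T)^{-p/2}\ge ck\gamma^qT,$$
and Lemma 2(a) gives the same conclusion. So $\bar R\ge ckm^{2/p}\gamma^{-q}$.

The term $k\sqrt T$ is smaller by a factor of order $m^{1/p}$, a positive power of $d$. Hence (2) gives $a\ge1-\nu$, and $\nu\downarrow0$ gives $a\ge1$. This proves Theorem 1.

Step 2 used only vectors of norm at least $1/2$, so it applies to Theorem 3(b) with $b=0$. It excludes $p\ge2$. If $p<2$ and $a<q/(q-2)$, the right endpoint in (4) gives $a\ge q/(q-2)$, a contradiction. Finally, $q/(q-2)=p/(2-p)$. ∎

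### D. Proof of Lemma 3

*Estimates.* Given the past, each estimate in a probe of $V$ satisfies
$$|\hat\theta_j-\theta_j|\le2\sqrt L\,\epsilon(|V|)\tag{5}$$
except with probability $2e^{-L}$. For $p\le2$, either there are at least $w/(2|V|)$ samples, or $w<|V|$ and (5) is trivial.

For $p>2$, we have $\xi_{tj}y_t-\alpha\theta_j=\xi_{tj}(c_t+\eta_t)$, where $c_t$ is the mean reward from the other coordinates. It satisfies $|c_t|\le1$ and is independent of $\xi_{tj}$ given the past. These terms are thus martingale differences with variance proxy 2, which gives (5).

When (5) holds, every $j\in\mathcal D$ satisfies $0<\ell_j\le|\theta_j|\le3\ell_j$. Also, a probed coordinate that is not added has $|\theta_j|<6\sqrt L\,\epsilon(|V|)$.

*Subsamples.* Let $X_{i,\tau}$ count the $j\in V_i$ with $|\theta_j|\ge\tau$. By binomial tail bounds, each of the following fails with probability at most $e^{-L}$:

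- $|V_i|\le3Ld\,2^{-i}$;
- $X_{i,\tau}<L$, when $N(\tau)<2^i$;
- $X_{i,\tau}\ge L$, when $N(\tau)\ge8L2^i$.

There are at most $d$ distinct nonempty level sets and at most $T$ probes. All the statements above therefore hold with probability at least $1-4d^2Te^{-L}\ge1-(2dT)^{-6}$. They imply $\mathcal D\subseteq S$ and $\hat N\le N$, hence $\hat s\le d^*$ and $\hat r\le r$.

Part (i) follows from the probe of $V_0\setminus\mathcal D$, since $V_0=[d]$.

For (ii), first let $k<8L$. If a coordinate of magnitude at least $\tau$ is missing from $\mathcal D$, then (i) gives $\tau\lesssim\epsilon(d)\lesssim\epsilon(d/k)$. Otherwise $\hat N(\tau/3)\ge1$.

Now let $8L2^i\le k<16L2^i$ with $i\ge0$. Then $V_i$ contains at least $L$ coordinates of magnitude at least $\tau$. If all of them are in $\mathcal D$, then $\hat N(\tau/3)\ge2^i$. Otherwise one was probed and not added, so $\tau\le6\sqrt L\,\epsilon(48L^2d/k)$. ∎

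### E. Proof of Theorems 2 and 3(a) and Corollary 1

*Step 1: the regret of a probe.* Given its starting state, a probe has expected regret at most
$$M+2rw+O\big(|\mathcal D|\sqrt n\ln(2dn)\big),\qquad M:=n(r-\|\theta_{\mathcal D}\|_q).\tag{6}$$
For $p\le2$, this follows directly from Fact 1. For $p>2$, OFUL faces the parameter $(1-w/n)\theta_{\mathcal D}$ and the noise $\eta_t+\alpha\langle\xi_t,\theta\rangle$. The added noise is centered and bounded by 1, so Fact 1 again applies.

Every phase doubles $n$ or $w$, and $w\le n\le2T$. Hence only $O(\ln^2(2dT))$ probes begin by time $T$. The sum of their bounds (6) is always $O((dT)^3)$, so failure of Lemma 3 contributes $O(1)$. It remains to bound $rw$ and $M$ on the event of that lemma.

We use the following inequality. For every nonempty $J\subseteq S$, there is $j\in J$ such that $\tau=|\theta_j|\ge\gamma$ satisfies
$$\|\theta_J\|_q^q\le(1+\ln d)\,N(\tau)\tau^q.\tag{7}$$
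Indeed, choose $j$ to maximize the right side. The $i$-th largest magnitude in $J$ then has $q$-th power at most $N(\tau)\tau^q/i$.

*Step 2: the cost of exploration.* We claim that
$$rw\lesssim d^*\sqrt n+\begin{cases}A/r,&p\le2,\\A/\gamma,&p>2.\end{cases}\tag{8}$$
This is clear if $w=1$. Otherwise consider the phase, with state $(n',w/2)$ and $n'\le n$, after which the effort was last doubled. Take $\tau$ from (7) with $J=S$, and put $k=N(\tau)$. Then $r\lesssim k^{1/q}\tau$. Apply Lemma 3(ii) to that phase.

If $\hat N(\tau/3)\ge k/(16L)$, then $r\lesssim\hat r$. The doubling rule gives $w/2<\hat s\sqrt{n'}/\hat r+A/\hat r^2$, so $rw\lesssim d^*\sqrt n+A/r$. This implies (8), since $r\ge\gamma$.

Otherwise, using $2n'/w\ge1$ and $2/\bar p\le1$,
$$\tau^2\lesssim\frac1{n'}\Big(\frac{2dn'}{kw}\Big)^{2/\bar p}\le\frac{2(d/k)^{2/\bar p}}w .$$
For $p\le2$ this gives $rw\lesssim k^{2/q-1}d/r\le d/r$. For $p>2$ it gives $rw\lesssim k^{1/q}(d/k)^{2/p}/\tau\le d/\gamma$. Since $A\ge d$, (8) follows.

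*Step 3: the missing coordinates.* If $n\le2w$, then $M\le2rw$. If $\mathcal D=S$, then $M=0$. Assume that neither holds. Take $\tau$ from (7) with $J=S\setminus\mathcal D$, and put $k=N(\tau)$. Since $1-z\le1-z^q$ on $[0,1]$,
$$M\le n\|\theta_J\|_q^q/r^{q-1}\lesssim nk\tau^q/r^{q-1}.\tag{9}$$

Consider the phase, with state $(n/2,w')$, after which the length was last doubled. We have $w'\le w<n/2$, so the budget inequality in Step 4 of the algorithm failed. With the value of $\hat s$ from that phase, and since $\hat r\le r$,
$$w'\ge\hat s\sqrt{n/2}\,/r+A/r^2.\tag{10}$$

The coordinate that defines $\tau$ was also missing then. We claim that $\tau\lesssim\epsilon(d\hat s/k)$ for that phase. This is immediate under the first alternative of Lemma 3(ii). Under the second, $k\lesssim\hat s$ and Lemma 3(i) applies. Substituting (10) gives
$$(\tau\sqrt n)^{\bar p}\lesssim dr\sqrt n/k.\tag{11}$$
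If $p\le2$, put $\rho=\tau/r$. Lemma 3(i) gives $\tau^2\lesssim d/w'$, so (10) also yields
$$\rho^2\lesssim d/A.\tag{12}$$

*Step 4: the case $p\ge2$.* By (11), $n\lesssim(dr/k)^{2/(p-1)}\tau^{-2q}$. Since $1\le k\le d$ and $r\le1$, (9) gives
$$M\lesssim k(d/k)^{2/(p-1)}r^{q-1}\tau^{-q}\le d^{a_p}\tau^{-q}.\tag{13}$$

*Step 5: the case $p<2$.* Now (11) says $kr\sqrt n\lesssim d/\rho^2$, and (9) says $M\lesssim nkr\rho^q$. Using the first inequality once, and then twice, gives
$$M\lesssim d\rho^{q-2}\sqrt n\qquad\text{and}\qquad M\lesssim d^2\rho^{q-3}/\tau.\tag{14}$$

Suppose that $p\le3/2$, so $q\ge3$ and $A=d^{2p-1}$. Then (12) and the second bound give
$$M\lesssim d^2(d/A)^{(q-3)/2}/\tau=d^{2p-1}/\tau.$$

Suppose that $3/2<p<2$, so $2<q<3$. If $\rho\le d^{-1/(q-2)}$, the first bound gives $M\lesssim\sqrt n$. Otherwise the second gives
$$M\lesssim d^{2+(3-q)/(q-2)}/\tau=d^{1/(2-p)}/\tau.$$
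Since $\tau\ge\gamma$, these bounds together with (6), (8) and (13) prove Theorem 2.

*Step 6: other allowances.* Steps 1 to 3 hold for every $A\ge d$. If $p<2$ and $A=d^{q/(q-2)}$, then (12) gives $\rho^{q-2}\lesssim1/d$. So $M\lesssim\sqrt n$ by (14), and (8) completes the proof of Theorem 3(a).

For Corollary 1, let $p=2$, $b\ge2$, $(a-1)b\ge2$ and $A=d^a$. By (12) and (13),
$$M\lesssim d^2\tau^{b-2}\gamma^{-b}\lesssim d^{2-(a-1)(b-2)/2}\gamma^{-b}\le d^a\gamma^{-b}.$$
Conversely, (3) gives $a+bu\ge2+2u$ for all $u>\max\{0,(a-1)/2\}$. Large $u$ forces $b\ge2$. The left endpoint excludes $a\le1$, and for $a>1$ it gives $(a-1)b\ge2$. ∎

### F. Proof of Theorem 4

Call the regret of an action in one round its *gap*. Given the past, each estimate below fails with probability at most $(2dT)^{-5}$ when $C_0$ is large. Only $O(dT)$ of them are completed by time $T$. Failures therefore contribute $O(1)$ to the regret, and we assume that none occurs.

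*Step 1: screening.* Each coordinate of $\Sigma^{-1}x_ty_t$ is unbiased and has variance at most $2/\lambda$. By Chebyshev's inequality, a group average is within $\varepsilon$ with probability at least $3/4$. Hoeffding's inequality for the medians gives $\|\hat\theta-\theta\|_\infty\le\varepsilon$. Thus $\mathcal D\subseteq S$, and
$$\mathcal D\ne S\ \Longrightarrow\ n\le4/(\lambda\gamma^2).\tag{15}$$
Also $\|\hat\theta_{\mathcal D}-\theta\|_1\le\hat s\varepsilon+\|\theta_{S\setminus\mathcal D}\|_1$. So every gap in $\mathcal A_2$ is at most $4\hat s\varepsilon+2\|\theta_{S\setminus\mathcal D}\|_1$. If $\mathcal D=S$, then $\mathcal A_2$ contains all optimal actions.

*Step 2: the test.* It takes $\lesssim\hat s\sqrt T$ rounds, and each empirical mean at level $i$ is accurate to $\delta_i$. If $\mathcal D=S$, it passes with $v=\theta$.

Suppose that it passes with some $v$, and put $g(x)=\langle x,\theta-v\rangle$. No action drawn at level $i$ lies in $\{|g|>2\delta_i\}$. As $v$ varies, these sets are unions of two halfspaces in the features $(x_{\mathcal D},\langle x,\theta\rangle)$. They therefore form a class of VC dimension $O(\hat s)$.

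We use the net theorem [17]: for a class of VC dimension $D$, with probability $1-\delta$, a sample of size $C\beta^{-1}(D\ln(2/\beta)+\ln(1/\delta))$ meets every member of measure greater than $\beta$. It gives $\mu(|g|>2\delta_i)\le2^{-i}$. Since $|g|\le2\le2\delta_I$,
$$\lambda\|\theta_{S\setminus\mathcal D}\|_2^2\le\mathbb E_\mu g^2\le4\delta_0^2+\sum_{i<I}4\delta_{i+1}^22^{-i}=\frac{4+8I}{\sqrt T}.\tag{16}$$

*Step 3: pruning.* Consider a level with $k_i\ge d^*$. Its design matrix $X$ is fixed given the past. Let $\hat v$ be the fit, and let $P_U$ project onto the span of the columns indexed by $U$. Since $\theta$ is feasible,
$$\|X(\hat v-\theta)\|_2\le2\max_{|U|\le2k_i}\|P_U\eta\|_2\le C\sqrt{k_iL}.$$
The last step is a union bound over at most $d^{2k_i}$ subspaces, each with a $1/2$-net of size at most $5^{2k_i}$ on its unit sphere. Since $\lambda\|\hat v-\theta\|_2^2\le4$, we obtain $\|\hat v-\theta\|_G^2\le C'k_iL$.

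The elliptical potential lemma [2, Lemma 11] states that
$$\sum_t\min\{1,x_t^\top G_{t-1}^{-1}x_t\}\le2d\ln(1+n_i/\lambda).$$
By the greedy choice of actions, the final $G$ satisfies $x^\top G^{-1}x\le2dL/n_i$ on $\mathcal A_1$. For large $C_1$, all fitted values on $\mathcal A_1$ are then accurate to $\tau_i$. By induction, every such level keeps all optimal actions and leaves only gaps at most $4\tau_i$.

Let $i^*$ be the least $i\ge0$ with $k_i\ge d^*$. After the levels $i\ge i^*$, every gap in $\mathcal A_1$ is at most
$$4\tau_{i^*}\le\frac{8d^*d}{\hat s\sqrt T}.\tag{17}$$
This also holds if no such level is run, since then $\tau_{i^*}\ge1$. If $\mathcal D=S$, then $i^*=0$ and all optimal actions survive.

A level $i\ge i^*$ plays gaps at most $8\tau_i$, so it costs $\lesssim k_id/\tau_i=\hat s\sqrt T$. A level $i<i^*$ lasts $\lesssim\hat sT/d$ rounds, so by (17) it costs $\lesssim d^*\sqrt T$. Pruning therefore always costs $\lesssim d^*\sqrt T$.

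*Step 4: before committing.* If $n\ge\hat s\sqrt T$ and $\mathcal D=S$, the algorithm commits. By (15), every $n$ that is reached is at most $\max\{2d^*\sqrt T,\,8/(\lambda\gamma^2)\}$. Only $O(\ln 2T)$ values are reached. The regret before committing is thus $\lesssim d^*\sqrt T+1/(\lambda\gamma^2)$. This is within the claim, because $\lambda\gamma\le\sqrt\lambda\le1$.

*Step 5: after committing.* If $\mathcal D=S$, Fact 1 gives regret $\lesssim d^*\sqrt T$.

Otherwise let $k=|S\setminus\mathcal D|\ge1$. By (16), $k\sqrt T\lesssim1/(\lambda\gamma^2)$. Since $d^*/\hat s\le2k$, (17) bounds the remaining regret by $16kd\sqrt T\lesssim d/(\lambda\gamma^2)$.

For the second bound, use $\hat s\sqrt T\le n\le4/(\lambda\gamma^2)$ and (16):
$$T\hat s\varepsilon\le\frac{n^{3/2}}{\sqrt\lambda}\le\frac8{\lambda^2\gamma^3},\qquad T\|\theta_{S\setminus\mathcal D}\|_1\le\frac{T\|\theta_{S\setminus\mathcal D}\|_2^2}\gamma\lesssim\frac{\sqrt T}{\lambda\gamma}\lesssim\frac1{\lambda^2\gamma^3}.$$
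All remaining actions lie in $\mathcal A_2$, so Step 1 also bounds the remaining regret by $\lesssim1/(\lambda^2\gamma^3)$. ∎

### G. Proof of Theorem 5

For any design, the last $d-1$ diagonal entries sum to at most $\kappa$, so $\lambda\le\kappa/(d-1)$. Independent signs with $|x_1|=2^{-1/2}$ and $x_j^2=\kappa/(2(d-1))$ for $j\geq2$ give the lower bound on $\lambda$.

Under $e_1/2$, the gap of $x$ is
$$\frac{1-x_1}2\ge\frac{1-x_1^2}4\ge\frac1{4\kappa}\sum_{j\ge2}x_j^2.$$
Hence some $j\ge2$ satisfies
$$\mathbb E_{e_1/2}\sum_tx_{tj}^2\le\frac{4\kappa B\sqrt T}{d-1}\le8\lambda B\sqrt T\le\frac1{4\gamma^2}.$$
By Lemma 1, there is a sign $\sigma$ such that, under $\theta=e_1/2+\sigma\gamma e_j$, the mean number of rounds with $\sigma x_{tj}\le0$ is at least $T/4$. Each such round has mean reward at most $1/2$.

Put $z=\min\{1,\kappa\gamma\}$. The action $(1-z^2/\kappa)e_1+\sigma ze_j$ is feasible and has mean reward at least $1/2+\gamma z/2$. Therefore
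$$R_\theta(T)\ge\frac T8\min\{\gamma,\kappa\gamma^2\}.$$
The claim follows from $T\ge\frac12(32B\lambda\gamma^2)^{-2}$ and $\kappa\ge d\lambda/2$. ∎
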